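\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal G}
\newcommand{\tG}{\widetilde{\mathcal G}}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K_\star}
\newcommand{\tK}{\widetilde{\mathcal K}_\star}
\newcommand{\N}{\mathfrak N}
\newcommand{\e}{\varepsilon}
\newcommand{\oa}{\overline a}
\newcommand{\ua}{\underline a}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title{Invariant Credal Sets Determine Imprecise Diffusions}
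\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Invariant credal sets; imprecise Markov semigroups; Nisio semigroups; Bellman equations; inverse problems; rigidity}
\subjclass[2020]{Primary 60J60, 35R30; Secondary 47H20, 35K55, 60G65}

\begin{document}

\begin{abstract}
Let $E$ be a closed connected manifold and consider a compact family of smooth elliptic diffusions on $E$. Its Nisio semigroup has a unique invariant credal set. If the family has one member, this set is a single law, which places no restriction on the diffusion matrix. We prove that imprecision reverses the situation. If the members of the family disagree on a dense set of points, then the invariant credal set determines the Nisio generator, up to a constant change of the unit of time and the addition of a vector field whose flow preserves the credal set. The imprecision may concern the drift, the volatility, or both, and it may be arbitrarily small. Two distinct real analytic diffusions suffice. For families symmetric about a smooth central model, the invariant credal set determines a Riemannian metric up to scale, and its smooth symmetries are isometries. Up to the unit of time, it also determines the distance to equilibrium along every credal orbit. The proof combines Stein identities for maximizing laws with rapidly oscillating observables.
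\end{abstract}

\maketitle

\section{Introduction}

When the law of a random quantity is only partly known, imprecise probability describes it by a \emph{credal set}, that is, a nonempty weakly compact convex set of candidate laws. Partly known Markov dynamics are likewise described by an \emph{imprecise Markov semigroup}: a family of Markov semigroups with generators $L^\theta$, $\theta\in\Theta$ \cite{CC}. Letting the model in force depend on time and state gives the Nisio semigroup $(\T_t)_{t\ge0}$, whose generator is
\[
\G f=\sup_{\theta\in\Theta}L^\theta f .
\]

Caprio, Chen, Chau and Muandet \cite{CCCM} associated with $\T_t$ an evolution $\N_t$ of credal sets. Under a uniform Wasserstein contraction, they showed that it has a unique invariant credal set $\K$, that $\K$ attracts every initial credal set, and that nearby dynamics have nearby invariant credal sets. Thus $\K$ retains no information about the initial condition. We ask how much it retains about the dynamics.

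For a precise diffusion it retains very little. A smooth positive density $\pi$ is invariant for $\pi^{-1}\dv(\pi a\nabla\,\cdot\,)$ whatever the diffusion matrix $a$, and any drift that preserves $\pi$ may be added. Preconditioned and nonreversible sampling rely on this freedom. We show that it disappears under arbitrarily small imprecision. For example, let $L=\dv(a\nabla\,\cdot\,)$ and consider the two models $L$ and $2L$. Both have the uniform invariant law. Even the set of stationary laws of all time homogeneous switching rules is independent of $a$. Nevertheless, $\K$ determines the whole matrix field $a$, up to one multiplicative constant.

We work with smooth elliptic diffusions on a closed manifold. There the invariant credal set always exists, so no curvature or contraction hypothesis is needed. We do not assume reversibility, a parametric form, or smoothness of the nonlinearity in $\G$.

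\textbf{Main Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We prove a rigidity theorem. Suppose that there is no nonempty open set on which all the $L^\theta$ coincide. Then a second elliptic family has the same invariant credal set if and only if its generator is
\[
\tG=c\,\G+X,
\]
where $c>0$ is a constant and $X$ is a Lipschitz vector field whose flow preserves $\K$. Both ambiguities occur. This is Theorem~\ref{thm:main} in Section~\ref{sec:main}.

\item The first half of the proof recovers the generator up to a drift and a speed $c(x)$ that may depend on the state. It applies the Stein identities of Section~\ref{sec:prelim} to the oscillating observables of Section~\ref{sec:osc}, and is given in Section~\ref{sec:pointwise}.

\item The second half shows that the speed is constant. A variable speed is invisible to leading order. It would, however, force a third order identity for periodic profiles, which we refute by explicit examples. This is done in Section~\ref{sec:speed}.

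\item For centred families, which include all families of two models, we deduce that $\K$ determines a Riemannian metric up to scale and that its smooth symmetries form a compact Lie group. Within this class, convergence to a given $\K$ can be accelerated only by changing the unit of time. For general families we obtain a qualitative converse to the perturbation bound of \cite{CCCM}. These consequences are in Section~\ref{sec:main}.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

Earlier work on imprecise equilibria goes from the dynamics to the equilibrium. We know of no previous result that recovers an imprecise diffusion from its invariant credal set.

\textbf{Invariant Credal Sets and Sublinear Expectations.}
Invariant credal sets of finite chains are studied in \cite{dCHQ}, and our framework is that of \cite{CC,CCCM}. Their support functionals are the invariant sublinear expectations of \cite{HLWZ,FZ}. Recent existence and convergence results include \cite{ZZ} and, on compact manifolds, \cite{GBM}. Hu, Li, Wang and Zheng \cite{HLWZ} observed that the invariant expectation can exceed the one that governs time averages. Example~\ref{ex:two} shows that our theorem depends on this kind of gap.

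\textbf{Identifiability.}
The freedom left by a precise invariant law is used in \cite{HHS} to accelerate convergence. Recovering a precise diffusion from its steady state therefore needs structural assumptions, such as the graphical ones of Schwank and Drton \cite{SD}. For $g$-expectations, the generator is determined by the values of the expectation on path dependent random variables \cite{BCHMP}. Our data involve the state at a single time, in equilibrium. That nonlinearity can help in an inverse problem is familiar from the work of Kurylev, Lassas and Uhlmann \cite{KLU}, whose method is different from ours.

\textbf{Stein Identities and Oscillations.}
Hu, Peng and Song \cite{HPS} showed that a Stein identity holds under every maximizing law of the $G$-normal distribution. Lemma~\ref{lem:stein} adapts their identity to our setting. Lemma~\ref{lem:blowup} is an instance of the homogenization of oscillating initial data studied by Alvarez and Bardi \cite{AB}. Testing along rank one directions is a classical device in the calculus of variations. The piecewise sinusoid from which Lemma~\ref{lem:third} starts is due to Song \cite{Song}, and the Gaussian barrier that excludes atoms is of the type used in \cite{HWZ}.

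\section{Elliptic Families: Equilibria and Stein Identities}\label{sec:prelim}

This section fixes the setting, recalls the standard facts that we use, and expresses invariance in terms of maximizing laws.

Throughout, $E$ is a compact connected smooth manifold without boundary, of dimension $d\ge1$, with an auxiliary Riemannian metric. Gradients and Hessians are taken in local coordinates, and $A(\xi,\xi')=\xi^\top A\xi'$. For a credal set $\mathcal P$, put $h_{\mathcal P}(f)=\max_{\mu\in\mathcal P}\mu(f)$, and let $\partial h_{\mathcal P}(f)$ be the compact convex set of maximizers. Limits of maximizers of $f_n\to f$ are maximizers of $f$, and
\begin{equation}\label{eq:danskin}
\lim_{s\downarrow0}\frac{h_{\mathcal P}(f+sk)-h_{\mathcal P}(f)}{s}
=\max_{\mu\in\partial h_{\mathcal P}(f)}\mu(k).
\end{equation}

\begin{definition}[Elliptic Family]
An \emph{elliptic family} is a family $\mathbf Q=\{L^\theta:\theta\in\Theta\}$, indexed by a compact metric space, such that in each chart
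\[
L^\theta f=\tr(a_\theta D^2f)+b_\theta\cdot\nabla f .
\]
Here $a_\theta$ is symmetric positive definite, and the coefficients and all their $x$-derivatives are jointly continuous in $(\theta,x)$. Let $\Omega$ be the open set of points $x$ at which the pairs $(a_\theta(x),b_\theta(x))$ are not all equal. The family is \emph{densely imprecise} if $\Omega$ is dense in $E$.
\end{definition}

Let $\Omega_1$ be the open set on which the matrices $a_\theta(x)$ are not all equal, and let $\Omega_2=\Omega\setminus\overline{\Omega_1}$. The volatility is imprecise on $\Omega_1$, and only the drift is imprecise on $\Omega_2$. The union $\Omega_1\cup\Omega_2$ is dense in $\Omega$. In a chart, $\G f=G(x,\nabla f,D^2f)$, where
\[
G(x,p,M)=\max_\theta\{\tr(a_\theta(x)M)+b_\theta(x)\cdot p\}.
\]
Thus knowing $\G$ is the same as knowing the convex hull of the pairs $(a_\theta(x),b_\theta(x))$ at every $x$. The credal evolution of \cite{CCCM} is defined by $h_{\N_t(\mathcal P)}(f)=h_{\mathcal P}(\T_tf)$. Objects attached to a second elliptic family carry a tilde.

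We use three groups of standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For $f\in C(E)$, the function $u=\T_tf$ is the unique viscosity solution of $\partial_tu=\G u$ with $u(0)=f$, and comparison and stability hold \cite{NR,CIL}. The solution is classical for $t>0$. On a parabolic cylinder of small radius, its supremum norm controls its scale invariant interior $C^{2+\alpha,1+\alpha/2}$ norm. The constants depend only on ellipticity and on Lipschitz bounds for the coefficients \cite{K87,Wang}. For $f\in C^2(E)$, comparison with $f+tk$, where $k$ is smooth and slightly above or below $\G f$, gives $\T_tf=f+t\G f+o(t)$ uniformly.

\item By the Krylov--Safonov Harnack inequality \cite{K87}, $\T_1$ contracts oscillations by a factor less than one that depends only on the same bounds. Moreover, $\T_1(-k)<0$ whenever $k\ge0$ and $k\not\equiv0$. Hence $\T_tf$ converges uniformly and exponentially fast to a constant $R(f)$. As in \cite{CCCM}, $R=h_{\K}$, where $\K$ is the unique invariant credal set. Every law in $\K$ has full support; indeed, $\mu(k)\ge-R(-k)>0$.

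\item Fix $f\in C^2(E)$, $t\in(0,1]$ and a law $\nu$. Let $\theta(r,x)$ be a Borel maximizer of $\theta\mapsto L^\theta\T_rf(x)$. Diffusions with bounded measurable uniformly elliptic coefficients exist \cite[Theorem~2.6.1]{K80}. So there is a process $(Y_s)$ with $Y_0\sim\nu$ and generator $L^{\theta(t-s,\cdot)}$ for $s<t$. We continue it after time $t$ with a fixed model. By It\^o's formula, $\T_{r-s}k(Y_s)$ is a supermartingale on $[0,r]$ for every $k\in C(E)$, and a martingale when $(k,r)=(f,t)$.
\end{enumerate}

Let $\Lambda_x$ be the law of $Y_t$ given $Y_0=x$. By (F3), for $\nu$-almost every $x$, the law $\Lambda_x$ is a maximizer of $f$ in $\N_t(\{\delta_x\})$. If $\nu\in\partial R(\T_tf)$, then the law of $Y_{t-r}$ belongs to $\partial R(\T_rf)$ for $0\le r\le t$. Since the coefficients are bounded,
\begin{equation}\label{eq:moments}
\int\operatorname{dist}(x,z)^n\,\Lambda_x(\mathrm dz)\le C_nt^{n/2}\qquad(n\ge1).
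\end{equation}
Together with (F1), this gives \emph{locality}: at a fixed positive distance from the support of $f$, the function $\T_tf$ and its first two derivatives are $O(t^n\|f\|_\infty)$ for every $n$.

\begin{lemma}[Stein Identities]\label{lem:stein}
The following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $f\in C^2(E)$ and $\mu\in\partial R(f)$, then $\mu(\G f)=0$.
\item If $t>0$ and $\mu$ maximizes $f\in C^2(E)$ in $\N_t(\{\delta_x\})$, then $\mu(\G f)=\G\T_tf(x)$.
\item We have $\tK=\K$ if and only if $\mu(\tG f)=0$ for all $f\in C^2(E)$ and $\mu\in\partial R(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), let $h=R$ and $\ell=0$. In (b), let $h(f)=\T_tf(x)$ and $\ell(f)=\G\T_tf(x)$. In both cases $\ell$ is continuous on $C^2(E)$, by (F1). Differentiating $h(\T_sf)$ at $s=0$ with \eqref{eq:danskin} gives
\[
\max_{\mu\in\partial h(f)}\mu(\G f)=\ell(f)\qquad\text{for every }f\in C^2(E).
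\]
Fix $\mu\in\partial h(f)$, $\delta>0$, and $k\in C^2(E)$ with $\|k-\G f\|_\infty\le\delta$. For $s>0$, choose $\mu_s\in\partial h(f-sk)$ with $\mu_s(\G(f-sk))=\ell(f-sk)$. The inequalities $\mu_s(f-sk)\ge\mu(f-sk)$ and $\mu(f)\ge\mu_s(f)$ imply $\mu(k)\ge\mu_s(k)$. Hence
\[
\mu(\G f)\ge\mu_s(\G f)-2\delta\longrightarrow\ell(f)-2\delta\qquad(s\downarrow0).
\]
This proves (a) and (b).

Necessity in (c) is (a) for the second family. Conversely, the stated identity and \eqref{eq:danskin} show that the continuous function $t\mapsto R(\widetilde\T_tf)$ has right derivative zero for $t>0$. Letting $t\to\infty$ gives $R(f)=\widetilde R(f)$.
\end{proof}

\section{Oscillating Observables and the Circle Problem}\label{sec:osc}

Maximizing laws are not explicit. For rapidly oscillating observables, however, their fine structure is governed by a problem on a circle.

Given $\oa\ge\ua>0$, put $g(s)=\oa s^+-\ua s^-$. On a circle of any length, the models $\oa\,\partial_y^2$ and $\ua\,\partial_y^2$ form an elliptic family with generator $\psi\mapsto g(\psi'')$. Write $S_\tau$ for its Nisio semigroup and $\kappa$ for its limit functional. Then $\partial\kappa(0)$ is its invariant credal set.

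\subsection{Passing to the Circle}

Fix a chart and a covector $\xi\ne0$. For a periodic function $\psi$, put $\psi^\e(x)=\psi(\xi\cdot x/\e)$. Let $g_x$, $S^x_\tau$ and $\kappa_x$ correspond to
\[
\oa=\max_\theta a_\theta(x)(\xi,\xi),\qquad \ua=\min_\theta a_\theta(x)(\xi,\xi).
\]
By (F1) and (F2), $\kappa_x(\psi)$ is continuous in $x$, and $S^x_\tau\psi\to\kappa_x(\psi)$ locally uniformly in $x$. A \emph{cutoff} in an open coordinate ball $B$ is a nonzero $\phi\in C_c^\infty(B)$ with $0\le\phi\le1$.

\begin{lemma}[Blow-Up]\label{lem:blowup}
Let $\phi$ be a cutoff, let $\psi$ be continuous and periodic, and fix $\tau>0$. Put $u=\T_{\e^2\tau}(\phi\psi^\e)$. Uniformly in $x$, as $\e\to0$,
\[
u(x)=\phi(x)\,(S_\tau^x\psi)(\xi\cdot x/\e)+o(1),\qquad
\e\nabla u(x)=\phi(x)\,(S_\tau^x\psi)'(\xi\cdot x/\e)\,\xi+o(1).
\]
\end{lemma}

\begin{proof}
By locality and compactness, it suffices to consider points $x_\e\to x$ in the chart for which $\xi\cdot x_\e/\e\to y$ modulo the period. The bounded functions $(r,\zeta)\mapsto\T_{\e^2r}(\phi\psi^\e)(x_\e+\e\zeta)$ solve equations that converge to $\partial_rw=G(x,0,D^2w)$. Their initial data converge locally uniformly to $\phi(x)\psi(y+\xi\cdot\zeta)$. By stability and uniqueness, they converge to $\phi(x)S_r^x\psi(y+\xi\cdot\zeta)$. The interior estimates give convergence of the gradients.
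\end{proof}

\begin{lemma}[Transfer of Inequalities]\label{lem:transfer}
Let $\psi$ and $k$ be continuous functions on the same circle. Suppose that $m(k)>\gamma$ for every $m\in\partial\kappa_{x_0}(\psi)$. There is a ball $B$ about $x_0$ with the following property. If $\phi$ is a cutoff in $B$, $f_0\in C^2(E)$, and $\mu^\e\in\partial R(f_0+\e\phi\psi^\e)$, then
\[
\mu^\e(\phi k^\e)\ge\gamma\,\mu^\e(\phi)-o(1).
\]
If $\psi=0$, this holds for arbitrary $\mu^\e\in\K$.
\end{lemma}

\begin{proof}
By \eqref{eq:danskin} and continuity, there are $s>0$ and $B$ such that $\kappa_x(\psi-sk)\le\kappa_x(\psi)-s\gamma$ on $B$. Write $\kappa_\bullet(\psi)$ for the function $x\mapsto\kappa_x(\psi)$.

Sublinearity gives $\|\T_t(f_0+f)-f_0-\T_tf\|_\infty\le Ct$, with $C$ depending only on $f_0$. Use $R=R\circ\T_{\e^2\tau}$ and Lemma~\ref{lem:blowup}, letting first $\e\to0$ and then $\tau\to\infty$. This yields
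\[
R(f_0+\e\phi\psi^\e)=R(f_0+\e\phi\kappa_\bullet(\psi))+o(\e).
\]
Since $\mu^\e$ is a maximizer, it follows that $\mu^\e(\phi\psi^\e)\ge\mu^\e(\phi\kappa_\bullet(\psi))-o(1)$. The same limits, with subadditivity of $\T_t$, give
\[
R\bigl(\phi(\psi-sk)^\e-\phi\kappa_\bullet(\psi-sk)\bigr)\le o(1).
\]
Therefore $\mu^\e(\phi\psi^\e)-s\mu^\e(\phi k^\e)\le\mu^\e(\phi\kappa_\bullet(\psi))-s\gamma\mu^\e(\phi)+o(1)$, and the claim follows. For the last assertion take $f_0=0$.
\end{proof}

Where the volatility is precise, we also need a rate.

\begin{lemma}[Oscillatory Integrals under Precise Volatility]\label{lem:fourier}
Suppose that $a_\theta=a$ is independent of $\theta$ on the closure of a coordinate ball $B_0$. There is a constant $C$ such that, for all $k,\hat k\in C_c^\infty(B_0)$ with $|k|\le\hat k$,
\[
\bigl|\mu(ke^{i\xi\cdot x/\e})\bigr|\le C\e\,\mu(\hat k)+o(\e)
\qquad\text{uniformly in }\mu\in\K .
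\]
\end{lemma}

\begin{proof}
Put $L=\tr(aD^2)$, $\alpha=a(\xi,\xi)\ge2\alpha_0>0$, and $\tau=t/\e^2$. Let $A_0=ke^{-\alpha\tau}$, and let $A_1$ solve $\partial_\tau A_1+\alpha A_1=2i\,a(\xi,\nabla A_0)$ with $A_1(0)=0$. For a complex number $z$ with $|z|=1$, put
\[
w=\operatorname{Re}\bigl(z(A_0+\e A_1)e^{i\xi\cdot x/\e}\bigr).
\]
Uniformly in $t\ge0$, we have $(\partial_t-L)w=O(1)$ and $|\nabla w|\le\e^{-1}|\xi|\hat ke^{-\alpha_0\tau}+O(1)$. Take $C=|\xi|\sup|b_\theta|/\alpha_0$. Then $w-C\e\hat ke^{-\alpha_0\tau}+C't$ is a supersolution on $E$, for some $C'$ independent of $\e$ and $z$. Comparison at time $t=\e^{3/2}$ gives
\[
R\bigl(\operatorname{Re}(zke^{i\xi\cdot x/\e})-C\e\hat k\bigr)\le O(\e^{3/2}).\qedhere
\]
\end{proof}

\subsection{Failure of a Third Order Identity}

We record three properties of the circle problem. First, if $\psi\in C^2$ and $m\in\partial\kappa(\psi)$, then
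\begin{equation}\label{eq:circle-stein}
m(\psi')=0,\qquad m(g(\psi''))=0 .
\end{equation}
The first identity holds because $y\mapsto m(\psi(\cdot+y))$ is maximal at $y=0$. The second is Lemma~\ref{lem:stein}(a).

Second, let $\alpha$ be measurable with values in $[\ua,\oa]$. Then $\int S_\tau\psi/\alpha\,\mathrm dy$ is nondecreasing in $\tau$, since $g(s)/\alpha\ge s$. Hence
\begin{equation}\label{eq:stationary}
\int\frac{\psi-\kappa(\psi)}{\alpha}\,\mathrm dy\le0 .
\end{equation}

Third, no $m\in\partial\kappa(0)$ has an atom. Indeed, direct differentiation shows that
\[
\Bigl(\frac r{r+\tau}\Bigr)^{\ua/(2\oa)}\exp\Bigl(-\frac{(y-y_0)^2}{4\oa(r+\tau)}\Bigr)
\]
is a supersolution for every $r>0$. By sublinearity, so is its periodization. Comparison at $\tau=1$ gives $m(\{y_0\})\le Cr^{\ua/(2\oa)}$, and we let $r\downarrow0$. By compactness, small neighborhoods of a point have uniformly small mass.

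For the heat equation, the only maximizer is the uniform law, and it annihilates every derivative. The next lemma shows that under imprecision \eqref{eq:circle-stein} has no third order counterpart.

\begin{lemma}[Third Order Obstruction]\label{lem:third}
Let $\oa>\ua$, let $\beta_+,\beta_->0$, and let $\sigma\in\{-1,1\}$. There is a periodic $\psi\in C^2$, with $\psi''$ having two zeros per period, such that
\[
q=\beta_+\oa\,(\psi'')^+-\beta_-\ua\,(\psi'')^-
\]
is of class $C^1$ and $\sigma\,m(q')>0$ for every $m\in\partial\kappa(\psi)$.
\end{lemma}

\begin{proof}
For $s\in\mathbb R/2\pi\mathbb Z$, let $(a,\beta)$ equal $(\oa,\beta_+)$ on $(0,\pi)$ and $(\ua,\beta_-)$ on $(\pi,2\pi)$. Put $w=\sqrt{\beta a}$, and define the variable $y$, and hence the period, by $\mathrm dy=w\,\mathrm ds$. Primes denote $y$-derivatives and dots denote $s$-derivatives. The function $\psi_0=-w\sin s$ is $C^2$ in $y$, with $\psi_0'=-\cos s$ and $\psi_0''=(\sin s)/w$.

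Let $j$ be periodic and $C^2$ in $s$, with
\begin{equation}\label{eq:j}
\dot j(0)=\dot j(\pi)=0,\qquad\int jw\,\mathrm ds=0 .
\end{equation}
Let $J$ be a periodic $y$-primitive of $j$, and put $\psi_\eta=\psi_0+\eta J$. For small $|\eta|$, the function $\psi_\eta''=(\sin s+\eta\dot j)/w$ has the sign of $\sin s$. The corresponding $q_\eta=w(\sin s+\eta\dot j)$ is $C^1$ in $y$, and $q_\eta'+\psi_\eta'=\eta(\ddot j+j)$. By \eqref{eq:circle-stein},
\[
m(q_\eta')=\eta\,m(\ddot j+j)\qquad\text{for }m\in\partial\kappa(\psi_\eta).
\]
It suffices to find $j$ such that $m(\ddot j+j)\ne0$ for every $m\in\partial\kappa(\psi_0)$. By convexity this quantity then has one sign on $\partial\kappa(\psi_0)$, and by compactness it has the same sign on $\partial\kappa(\psi_\eta)$ for small $|\eta|$. We conclude by choosing the sign of $\eta$.

\emph{Case 1: $\beta_+\ne\beta_-$.} Let $j$ be the $\pi$-periodic solution of $\ddot j+j=|\sin s|-2/\pi$. It is even and has mean zero on $(0,\pi)$, so it satisfies \eqref{eq:j}. Suppose that some $m\in\partial\kappa(\psi_0)$ has $m(|\sin s|)=2/\pi$.

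Let $\varpi$ be the law proportional to $\mathrm dy/a$. It is uniform in $s$ on each half of the circle, so $\varpi(|\sin s|)=2/\pi$. Also $\varpi(a\psi_0'')=0=m(a\psi_0'')$, by \eqref{eq:circle-stein}. The functions $|\sin s|$ and $a\psi_0''$ span the same plane as $(\sin s)^+$ and $(\sin s)^-$, and this plane contains $\psi_0$. Hence $\kappa(\psi_0)=m(\psi_0)=\varpi(\psi_0)$. This number is a positive multiple of $\beta_--\beta_+$, so it is not zero.

Thus \eqref{eq:stationary} is an equality for $\psi=\psi_0$ and $\alpha=a$. It follows that $a=\ua$ almost everywhere on $\{\psi_0>\kappa(\psi_0)\}$ and $a=\oa$ almost everywhere on $\{\psi_0<\kappa(\psi_0)\}$. But $a$ switches at the level $\psi_0=0$, which is a contradiction.

\emph{Case 2: $\beta_+=\beta_-$.} Put $\chi=w\sin3s$. Then $a\psi_0''=-\psi_0/\beta$ and $a\chi''=-9\chi/\beta$. For $|\eta|\le1/27$, the second derivative of $e^{-\tau/\beta}\psi_0+\eta e^{-9\tau/\beta}\chi$ is nonnegative on $(0,\pi)$ and nonpositive on $(\pi,2\pi)$. This function therefore equals $S_\tau(\psi_0+\eta\chi)$. Hence $\kappa(\psi_0+\eta\chi)=0$, and $m(\chi)=0$ for every $m\in\partial\kappa(\psi_0)$.

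Take $j=\frac12w\sin^3s-C$, with $C$ chosen so that \eqref{eq:j} holds. Since $\oa>\ua$, we have $C>0$. Finally, $\ddot j+j=\chi-C$, so $m(\ddot j+j)=-C\ne0$.
\end{proof}

\section{Recovering the Generator up to a Variable Speed}\label{sec:pointwise}

In this section and the next, $\mathbf Q$ and $\widetilde{\mathbf Q}$ are elliptic families with $\tK=\K$. Let $N$ be a linear combination of $G$ and $\widetilde G$ with constant real coefficients, and let $\mathcal N$ be the corresponding operator. By Lemma~\ref{lem:stein},
\begin{equation}\label{eq:N}
\mu(\mathcal Nf)=0\qquad\text{for }f\in C^2(E),\ \mu\in\partial R(f).
\end{equation}
We first turn this global identity into pointwise information.

\begin{lemma}[Pointwise Tests]\label{lem:test}
Fix $x_0$, $p$, $M$, $\xi\ne0$, and a smooth periodic function $\psi$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Some $m\in\partial\kappa_{x_0}(0)$ satisfies $m\bigl(N(x_0,p,M+\psi''\xi\otimes\xi)\bigr)\le N(x_0,p,M)$.
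\item If $N=F(x,p)$ for $x$ near $x_0$, then some $m\in\partial\kappa_{x_0}(\psi)$ satisfies
\[
m\bigl(F(x_0,p+\psi'\xi)\bigr)\le F(x_0,p).
\]
\item Suppose that both families have precise volatility near $x_0$, so that $N=\tr(A(x)M)+F(x,p)$ there. If $A(x_0)(\xi,\xi)=0$, then
\[
\frac1{2\pi}\int_0^{2\pi}F(x_0,p+\xi\cos y)\,\mathrm dy\le F(x_0,p).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (c), take $\psi=\sin$; the only element of $\partial\kappa_{x_0}(\psi)$ is then the uniform law. In each part, let $k$ be the integrand minus the right hand side. If the assertion fails, there is $\gamma>0$ such that $m(k)>3\gamma$ for all the laws $m$ concerned.

By Mazur's theorem, $R$ is G\^ateaux differentiable on a dense subset of $C^2(E)$. We can therefore choose $f_0$ with a unique maximizer $\bar\mu$ and with $(\nabla f_0,D^2f_0)(x_0)$ as close to $(p,M)$ as we wish. Let $\phi$ be a cutoff in a small ball $B$ about $x_0$. Put $f^\e=f_0+\e^2\phi\psi^\e$ in (a), and $f^\e=f_0+\e\phi\psi^\e$ in (b) and (c). Any $\mu^\e\in\partial R(f^\e)$ converges to $\bar\mu$, which does not depend on $\phi$.

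A Lipschitz function of $r\in[0,1]$ differs from its chord by at most $Cr(1-r)$. Since $N$ is Lipschitz in $(p,M)$, suitable choices of $f_0$ and then $B$ give
\[
\mathcal Nf^\e-\mathcal Nf_0\ge\phi(k^\e-\gamma)-C\phi(1-\phi)+Z_\e-o(1),
\]
with $C$ independent of $\phi$. Here $Z_\e=0$ in (a) and (b), while in (c)
\[
Z_\e=-\e^{-1}A(\xi,\xi)\,\phi\sin(\xi\cdot x/\e)+2A(\xi,\nabla\phi)\cos(\xi\cdot x/\e).
\]
As $A(x_0)(\xi,\xi)=0$, Lemma~\ref{lem:fourier} gives $\mu^\e(Z_\e)\ge-\gamma\mu^\e(\phi)-o(1)$ if $B$ is small enough.

Integrate against $\mu^\e$ and let $\e\to0$. By \eqref{eq:N} the left hand side tends to zero, so Lemma~\ref{lem:transfer} yields
\[
0\ge\gamma\,\bar\mu(\phi)-C\,\bar\mu(\phi(1-\phi)).
\]
Letting $\phi\uparrow\mathbf 1_B$ gives $\bar\mu(B)=0$, contrary to (F2).
\end{proof}

Taking traces in the auxiliary metric, define the \emph{speed}
\[
c(x)=\frac{\max_{\tilde\theta}\tr\tilde a_{\tilde\theta}(x)}{\max_\theta\tr a_\theta(x)} .
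\]
The next two proofs use the fact that a positive definite quadratic form in at least two variables is irreducible over $\mathbb R$.

\begin{proposition}[Imprecise Volatility]\label{prop:vol}
On $\Omega_1$ we have $\widetilde G(x,p,M)=c(x)G(x,p,M)+F(x,p)$, where $F$ is locally Lipschitz and positively homogeneous in $p$. At points outside $\Omega_1$, the second family also has precise volatility.
\end{proposition}

\begin{proof}
Fix $x$ and omit it from the notation. We claim that, along each line $s\mapsto(p,M+s\xi\otimes\xi)$, $\widetilde G$ is an affine function of $G$.

Note that $G$ is strictly increasing along the line. If the claim fails, some combination $N$ takes equal values at two points $s_1<s_2$ and has a strictly smaller minimum between them. After changing $M$, this minimum is at $s=0$. Choose a smooth periodic $\psi$ such that $\psi''$ has range $[s_1,s_2]$. Then $N(p,M+\psi''\xi\otimes\xi)-N(p,M)$ is nonnegative and not identically zero. The laws in $\partial\kappa_x(0)$ have full support, so this contradicts Lemma~\ref{lem:test}(a).

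If $x\notin\Omega_1$, the claim shows that $\widetilde G(0,s\xi\otimes\xi)$ is linear in $s$ for every $\xi$. This proves the last assertion.

Now let $x\in\Omega_1$. Letting $s\to\infty$ identifies the slope in the claim as
\[
r(\xi)=\widetilde G(0,\xi\otimes\xi)/G(0,\xi\otimes\xi),
\]
which is independent of $(p,M)$. At almost every $(p,M)$, the positive definite matrices $A=D_MG$ and $\widetilde A=D_M\widetilde G$ therefore satisfy $\widetilde A(\xi,\xi)=r(\xi)A(\xi,\xi)$ for all $\xi$.

Suppose that $r$ is not constant, and fix one such pair $(A_0,\widetilde A_0)$. Its members are not proportional. Every other pair satisfies $A(\xi,\xi)\widetilde A_0(\xi,\xi)=\widetilde A(\xi,\xi)A_0(\xi,\xi)$. Unique factorization gives $D_MG=\ell A_0$ and $D_M\widetilde G=\ell\widetilde A_0$, with the same scalar function $\ell(p,M)$. By symmetry of distributional second derivatives, $D_M\ell$ is parallel to both $A_0$ and $\widetilde A_0$, so it vanishes. Then $G$ is affine in $M$, contrary to $x\in\Omega_1$.

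Thus $r$ is constant. Rank one matrices span the symmetric matrices, so $\widetilde G-rG$ is independent of $M$. Taking $p=0$ shows that $r=c(x)$.
\end{proof}

On $\Omega_2$ we may now write $G=\tr(aM)+H(x,p)$ and $\widetilde G=\tr(\tilde aM)+\widetilde H(x,p)$, where $H(x,p)=\max_\theta b_\theta(x)\cdot p$.

\begin{proposition}[Imprecise Drift]\label{prop:drift}
On $\Omega_2$ the speed is smooth, and $\tG=c\,\G+X$ for a locally Lipschitz vector field $X$.
\end{proposition}

\begin{proof}
Fix $x\in\Omega_2$ and $\xi\ne0$. Let
\[
N=a(x)(\xi,\xi)\,\widetilde G-\tilde a(x)(\xi,\xi)\,G .
\]
Apply Lemma~\ref{lem:test}(c) to $\pm N$ and to all multiples $s\xi$. It shows that $F(x,p)$ is the average of $F(x,p+s\xi\cos y)$ over $y$, for all $p$ and $s$. Mollifying in $p$ and letting $s\to0$, we obtain
\begin{equation}\label{eq:HH}
a(\xi,\xi)\,D_p^2\widetilde H(\xi,\xi)=\tilde a(\xi,\xi)\,D_p^2H(\xi,\xi)
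\end{equation}
as distributions in $p$, for every $\xi$.

Suppose that $a$ and $\tilde a$ are not proportional at $x$, so that $d\ge2$. Pairing \eqref{eq:HH} with test functions and using unique factorization gives $D_p^2H=\ell a$ for a scalar distribution $\ell$. Homogeneity gives $(D_p^2H)p=0$, so $\ell$ vanishes away from the origin. Hence $H(x,\cdot)$ is affine on the connected set $\mathbb R^d\setminus\{0\}$, and thus linear. This contradicts $x\in\Omega$.

Therefore $\tilde a=ca$, and $c$ is smooth. By \eqref{eq:HH}, $\widetilde H-cH$ is linear in $p$.
\end{proof}

\section{Constancy of the Speed}\label{sec:speed}

In the precise case a variable speed can always be compensated by a drift: $\Delta$ and $c\Delta+\nabla c\cdot\nabla$ have the same invariant law. We show that imprecision makes such a compensation impossible. The idea is to compare the Stein identity for $\tG$ at different times along the evolution generated by $\G$.

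The numerator and denominator of $c$ are positive and locally semiconvex. Hence $c$ is Lipschitz, and it is \emph{strictly differentiable} at almost every $x_0$. This means that the Lipschitz constant of $x\mapsto c(x)-\nabla c(x_0)\cdot x$ on a ball about $x_0$ tends to zero with the radius.

\subsection{Imprecise Volatility}

\begin{proposition}[Constant Speed on $\Omega_1$]\label{prop:speed-vol}
The speed is locally constant on $\Omega_1$, and the function $F$ of Proposition~\ref{prop:vol} is linear in $p$.
\end{proposition}

\begin{proof}
Suppose that $c$ is strictly differentiable at $x_0\in\Omega_1$ and that $n=\nabla c(x_0)\ne0$. Let $\mathcal A_x$ be the convex hull of the matrices $a_\theta(x)$.

\emph{Step 1: choice of the profile.} Almost every $\xi$ near $n$ has the following three properties. First, $A(n,\xi)>0$ for all $A\in\mathcal A_{x_0}$. Second, the maximum $\oa$ and the minimum $\ua$ of $A(\xi,\xi)$ over $\mathcal A_{x_0}$ are different. Third, this maximum and minimum, as functions of the covector, are differentiable at $\xi$. Fix such a $\xi$. By the third property, $A(n,\xi)$ takes a single value $\beta_+>0$ on the maximizing matrices and a single value $\beta_->0$ on the minimizing ones.

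A positively homogeneous function of one variable is convex or concave. Choose $\sigma=\pm1$ so that $s\mapsto\sigma F(x_0,s\xi)$ is convex, and take $\psi$ and $q$ from Lemma~\ref{lem:third}. The function $v=g_{x_0}(\psi'')$ is Lipschitz, and $q'=\beta_\pm v'$ where $\pm\psi''>0$.

\emph{Step 2: an estimate at the small scale.} Call a law $\lambda$ on $\mathbb R^d$ \emph{admissible} for $(x,y,\tau)$ if it satisfies the following conditions.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item It is centered, its covariance is $2\tau A$ for some $A\in\mathcal A_x$, and its fourth moment is at most $C\tau^2$. Here $C$ is the fixed constant supplied by \eqref{eq:moments} in our chart.
\item We have $\int\psi(y'+\xi\cdot\zeta)\,\lambda(\mathrm d\zeta)\le S_\tau^x\psi(y')$ for all $y'$, with equality at $y'=y$.
\end{enumerate}
Inside an integral $\lambda[\,\cdot\,]$, periodic functions are evaluated at $y+\xi\cdot\zeta$. Differentiating (A2) at $y'=y$ gives
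\begin{equation}\label{eq:barycenter}
\lambda[\psi']=(S_\tau^x\psi)'(y).
\end{equation}

By (A1), $|\lambda[(n\cdot\zeta)v]|\le C_0\tau$ for a constant $C_0$. Small neighborhoods of the zeros of $\psi''$ have uniformly small mass under $\partial\kappa_{x_0}(\psi)$. We can therefore choose a continuous periodic $k$ and constants $\delta,\gamma>0$ such that
\[
k\le2\sigma q'-\delta\ \text{ everywhere},\qquad
k\le-C_0-\delta\ \text{ near the zeros of }\psi'',
\]
and $m(k)>\gamma$ for every $m\in\partial\kappa_{x_0}(\psi)$.

Let $\tau\downarrow0$ with $|x-x_0|\le\tau$. Taylor expansion of the equality in (A2) gives
\[
A(\xi,\xi)\psi''(y)=g_x(\psi''(y))+o(1).
\]
Away from the zeros of $\psi''$, the matrix $A$ is thus almost maximizing or almost minimizing. By compactness, $A(n,\xi)\to\beta_\pm$ accordingly. Uniformly for such $y$, we get
\[
\lambda[(n\cdot\zeta)v]=2\tau A(n,\xi)v'(y)+o(\tau)=2\tau q'(y)+o(\tau).
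\]
Also $\lambda[k]\to k(y)$ uniformly in all $y$. We may therefore fix $\tau>0$ such that
\begin{equation}\label{eq:small-scale}
\sigma\lambda[(n\cdot\zeta)v]\ge\tau\bigl(\lambda[k]+\delta/2\bigr)
\end{equation}
for every $y$, every $x$ with $|x-x_0|\le\tau$, and every admissible $\lambda$.

\emph{Step 3: the Stein identity at two times.} Let $B$ be a small ball about $x_0$, let $B'$ be the concentric ball of twice the radius, and let $\phi$ be a cutoff in $B$. Apply (F3) with
\[
f=\e\phi\psi^\e,\qquad t=\e^2\tau,\qquad\nu\in\partial R(\T_tf).
\]
The law $\mu^\e$ of $Y_t$ belongs to $\partial R(f)$. By \eqref{eq:N}, the function
\[
D_\e(x)=\Lambda_x(\tG f)-\tG\T_tf(x)
\]
satisfies $\nu(D_\e)=0$. We claim that, if $B$ is small enough,
\begin{equation}\label{eq:D}
\sigma D_\e(x)\ge\tau\Lambda_x(\phi k^\e)-o(1)
\end{equation}
uniformly for $\nu$-almost every $x$.

Outside $B'$, both $D_\e(x)$ and $\Lambda_x(\phi k^\e)$ tend to zero, by \eqref{eq:moments} and locality. Inside $B'$, Proposition~\ref{prop:vol} and Lemma~\ref{lem:stein}(b) give
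\begin{equation}\label{eq:commutator}
D_\e(x)=\int\bigl[(c(z)-c(x))\G f(z)+F(z,\nabla f(z))\bigr]\Lambda_x(\mathrm dz)-F(x,\nabla\T_tf(x)).
\end{equation}
It suffices to check \eqref{eq:D} along sequences for which $x_\e\to x$, $\xi\cdot x_\e/\e\to y$ modulo the period, and the law of $\zeta=(z-x_\e)/\e$ under $\Lambda_{x_\e}$ converges to some $\lambda$. By \eqref{eq:moments}, such subsequences exist and all moments converge. Note that
\[
\e\G f(z)=\phi(z)g_z\bigl(\psi''(\xi\cdot z/\e)\bigr)+O(\e),\qquad
\nabla f=\phi\,(\psi')^\e\xi+O(\e).
\]
If $\phi(x)=0$, all terms tend to zero. Otherwise $\lambda$ is admissible. Indeed, (A1) follows from It\^o's formula and \eqref{eq:moments}. Condition (A2) follows from Lemma~\ref{lem:blowup}, applied to translates of $\psi$, because $\Lambda_{x_\e}$ maximizes $f$ in $\N_t(\{\delta_{x_\e}\})$.

By \eqref{eq:commutator}, Lemma~\ref{lem:blowup} and \eqref{eq:barycenter}, every limit point of $D_\e(x_\e)$ has the form
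\[
\phi(x)\Bigl\{\lambda[(n\cdot\zeta)v]+\lambda[F(x_0,\psi'\xi)]-F(x_0,\lambda[\psi']\xi)+\omega\Bigr\}.
\]
The error $\omega$ comes from linearizing $c$ and freezing $g$ and $F$ at $x_0$. It tends to zero uniformly with the radius of $B$, so we may assume that $|\omega|\le\tau\delta/2$. After multiplication by $\sigma$, the two terms involving $F$ have a nonnegative sum, by Jensen's inequality. Now \eqref{eq:small-scale} proves \eqref{eq:D}.

Integrating \eqref{eq:D} against $\nu$ and using Lemma~\ref{lem:transfer}, we find
\[
0\ge\tau\mu^\e(\phi k^\e)-o(1)\ge\tau\gamma\,\mu^\e(\phi)-o(1).
\]
This contradicts (F2). Hence $\nabla c=0$ almost everywhere on $\Omega_1$, and $c$ is locally constant there.

\emph{Step 4: linearity of $F$.} Lemma~\ref{lem:test}(b) now applies to $\pm(\widetilde G-c(x_0)G)$ at every $x_0\in\Omega_1$. Suppose that $F(x_0,\cdot)$ is not affine along some line. As in Proposition~\ref{prop:vol}, there are a sign, $p$, $\xi$, $r\in\mathbb R$ and $s_1<0<s_2$ such that
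\[
\pm\bigl(F(x_0,p+s\xi)-F(x_0,p)\bigr)-rs
\]
is nonnegative and not identically zero on $[s_1,s_2]$. Choose a smooth periodic $\psi$ such that $\psi'$ has range $[s_1,s_2]$. Every $m\in\partial\kappa_{x_0}(\psi)$ has full support and satisfies $m(\psi')=0$. This contradicts Lemma~\ref{lem:test}(b).
\end{proof}

\subsection{Imprecise Drift}

On $\Omega_2$ the circle problem is linear, and the preceding argument detects nothing. The obstruction appears after one more differentiation in time.

\begin{proposition}[Constant Speed on $\Omega_2$]\label{prop:speed-drift}
The speed is locally constant on $\Omega_2$.
\end{proposition}

\begin{proof}
Suppose that $\nabla c\ne0$ at some point of $\Omega_2$. There are a coordinate ball $B$ with closure in $\Omega_2$ and a nonempty open set of covectors $\xi$ such that
\begin{equation}\label{eq:signs}
a(\nabla c,\xi)>0,\qquad H(x,\xi)+H(x,-\xi)>0\qquad\text{on }B .
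\end{equation}
By Fubini's theorem, we can choose $\xi$ so that $H(x,\cdot)$ is differentiable at $\pm\xi$ for almost every $x\in B$. Denote the two gradients by $b_\pm(x)$. Put $L=\tr(aD^2)$ and $\alpha=a(\xi,\xi)$.

Let $\psi$ be a trigonometric polynomial with
\[
\psi'=\sin y+\tfrac14(\cos y-\cos3y)=\sin y\,\bigl(1+\tfrac12\sin2y\bigr).
\]
Then $\psi'>0$ exactly on $(0,\pi)$, modulo $2\pi$, and
\begin{equation}\label{eq:minus4}
\int_{\{\psi'>0\}}\psi''''\,\mathrm dy=\psi'''(\pi)-\psi'''(0)=-4 .
\end{equation}
Let $\phi$ be a cutoff in $B$. For $0<\tau<1$, put $u(\tau,\cdot)=\T_{\e^2\tau}(\phi\psi^\e)$ and $v=\partial_\tau u$.

\emph{Step 1: the maximizing laws.} Apply (F3) to $f=\phi\psi^\e$, with $t=1$ and $\nu\in\partial R(\T_1f)$. The law of $Y_{1-\e^2\tau}$ belongs to $\partial R(u(\tau,\cdot))$. Near $\overline B$ the generator of $Y$ is $\mathcal L=L+b\cdot\nabla$, where $b$ is bounded and $b(\tau,x)\in\partial_pH(x,\nabla u(\tau,x))$.

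Probability solutions of a Fokker--Planck equation with smooth nondegenerate diffusion and bounded drift have densities. On compact subsets of space-time, these are bounded in a H\"older norm and their spatial gradients are bounded in every $L^p$, $p<\infty$. The bounds depend on the drift only through its supremum \cite{BKR}. Apply this in the original time variable, and let $\rho(\tau,\cdot)$ be the density of $Y_{1-\e^2\tau}$ on $B$. Along a subsequence,
\begin{equation}\label{eq:rho}
\rho\to\bar\rho\ \text{ uniformly},\qquad\e\nabla\rho\to0\ \text{ in }L^2((0,1)\times B).
\end{equation}
The second limit follows from H\"older's inequality on a time interval of length $\e^2$. The function $\bar\rho$ is independent of $\tau$ and is the density on $B$ of a law in $\K$. In particular, $\int\bar\rho\phi>0$. The Fokker--Planck equation reads
\begin{equation}\label{eq:FP}
\frac{\mathrm d}{\mathrm d\tau}\int\rho\varphi=\int\rho\,(\partial_\tau-\e^2\mathcal L)\varphi .
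\end{equation}
By approximation, it holds in weak form for all $\varphi\in L^2_\tau H^1_x$ that have compact support in $B$ and satisfy $\partial_\tau\varphi\in L^2_\tau H^{-1}_x$.

\emph{Step 2: the solution.} Both $w=u$ and $w=v$ solve $\partial_\tau w=\e^2\mathcal Lw$ near $\overline B$. For $u$ this holds by the choice of $b$. Time difference quotients of $u$ solve linear equations with bounded drift, so $v\in W^{2,1}_{p,\mathrm{loc}}$. The subgradient inequality then gives $\partial_\tau H(x,\nabla u)=b\cdot\nabla v$ almost everywhere, which is the equation for $v$.

Put $U(\tau,x,y)=\phi(x)\,e^{\alpha(x)\tau\partial_y^2}\psi(y)$. Let $W=U$ when $w=u$, and let $W=\partial_\tau U=\alpha U_{yy}$ when $w=v$. A superscript $\e$ means evaluation at $y=\xi\cdot x/\e$. We have $(\partial_\tau-\e^2L^\theta)W^\e=O(\e)$, uniformly in $\theta$. Comparison gives $u-U^\e=O(\e)$. Apply the interior $W^{2,1}_p$ estimates on balls of radius $\e$, first to $u-U^\e$ and then to its $\tau$-derivative. This gives
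\begin{equation}\label{eq:profiles}
w-W^\e\to0,\qquad\e\nabla w-W_y^\e\,\xi\to0,\qquad\e^2D^2w-W_{yy}^\e\,\xi\otimes\xi\to0
\end{equation}
in $L^2$, locally in $\tau$.

Define $\hat b=b_\pm(x)$ where $\pm U_y>0$. The map $\partial_pH(x,\cdot)$ is homogeneous of degree zero and upper semicontinuous. Hence $b-\hat b^\e\to0$ in measure on $\{\phi>0\}$. Write $\langle\,\cdot\,\rangle$ for the average in $y$. Since $\hat b$ is constant between consecutive zeros of $U_y$,
\begin{equation}\label{eq:zero-mean}
\langle\hat b\,U_{yy}\rangle=0 .
\end{equation}

\emph{Step 3: a commutator limit.} Let $Z$ be a Lipschitz vector field with compact support in $B$. We claim that, as distributions in $\tau$,
\begin{equation}\label{eq:Z}
\frac{\mathrm d}{\mathrm d\tau}\int\rho\,Zw\longrightarrow
-\int\bar\rho\,(Z\cdot\xi)\,\bigl\langle(\hat b\cdot\xi)W_{yy}\bigr\rangle .
\end{equation}
By \eqref{eq:FP}, the left hand side equals
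\[
\e^2\int\rho\,\bigl([Z,L]w+Z(b\cdot\nabla w)-b\cdot\nabla(Zw)\bigr).
\]
The sum of the first two terms in parentheses has the form
\[
\dv(A_1\nabla w)+\tr(A_2D^2w)+A_3\cdot\nabla w .
\]
The coefficients involve at most one derivative of $Z$ and none of $b$, so they are uniformly bounded. Moreover, $A_2$ does not depend on $\e$. By \eqref{eq:profiles}, $\e\nabla w$ is bounded in $L^2$ and $\e^2D^2w$ tends weakly to zero. By \eqref{eq:rho}, these terms contribute nothing in the limit. The last term gives \eqref{eq:Z}, by \eqref{eq:profiles} and periodic averaging.

\emph{Step 4: two differentiations of the Stein identity.} Let $\chi$ be a cutoff in $B$ that equals one near the support of $\phi$. By \eqref{eq:N}, Proposition~\ref{prop:drift} and locality,
\[
\int\rho\,\chi\,(cv+\e^2Xu)=O(\e^3).
\]
Differentiate with \eqref{eq:FP} and divide by $\e^2$. With the vector field $V=a\nabla(\chi c)$, we obtain
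\[
2\int\rho\,Vv=-\int\rho\,v\,\mathcal L(\chi c)+\frac{\mathrm d}{\mathrm d\tau}\int\rho\,\chi Xu+o(1)
\]
as distributions in $\tau$. The first term on the right tends to zero by \eqref{eq:profiles} and \eqref{eq:zero-mean}. The second tends to zero by \eqref{eq:Z} and \eqref{eq:zero-mean}. Therefore $\int\rho\,Vv$ tends to zero as a distribution, and so does its derivative. Applying \eqref{eq:Z} with $Z=V$ and $w=v$ gives, for almost every $\tau$,
\[
\int\bar\rho\;a(\nabla c,\xi)\,\alpha\,\bigl(H(x,\xi)+H(x,-\xi)\bigr)\,
\bigl\langle\mathbf 1_{\{U_y>0\}}U_{yyyy}\bigr\rangle\,\mathrm dx=0 .
\]
As $\tau\downarrow0$, the average tends to $-2\phi(x)/\pi$, by \eqref{eq:minus4}. This contradicts \eqref{eq:signs} and $\int\bar\rho\phi>0$.
\end{proof}

\section{Rigidity of the Invariant Credal Set}\label{sec:main}

We now assemble the local results. An \emph{infinitesimal symmetry} of $\K$ is a Lipschitz vector field $X$ whose flow satisfies $(e^{tX})_*\K=\K$ for all $t$.

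\begin{theorem}[The Invariant Credal Set Determines the Generator]\label{thm:main}
Let $\mathbf Q$ and $\widetilde{\mathbf Q}$ be elliptic families on $E$, and suppose that $\mathbf Q$ is densely imprecise. Then $\tK=\K$ if and only if there are a constant $c>0$ and an infinitesimal symmetry $X$ of $\K$ such that
\begin{equation}\label{eq:main}
\tG f=c\,\G f+Xf\qquad\text{for every }f\in C^2(E).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\tK=\K$. By Propositions~\ref{prop:speed-vol} and~\ref{prop:speed-drift}, the speed is locally constant on the dense open set $\Omega_1\cup\Omega_2$. Every ball thus contains a ball on which $c$ is constant. It follows that $\nabla c=0$ at each point of strict differentiability, and hence almost everywhere on $E$. Since $c$ is Lipschitz and $E$ is connected, $c$ is constant.

By Propositions~\ref{prop:drift} and~\ref{prop:speed-vol}, $\widetilde G-cG$ is independent of $M$ and linear in $p$ on $\Omega_1\cup\Omega_2$. By continuity this holds everywhere. We obtain \eqref{eq:main} with a Lipschitz vector field $X$.

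By \eqref{eq:N}, $\mu(s\G f+Xf)=0$ for all $s>0$, $f\in C^2(E)$ and $\mu\in\partial R(f)$. The equation $\partial_tu=s\G u+Xu$ has Lipschitz coefficients, so its solutions are classical for $t>0$. As in Lemma~\ref{lem:stein}(c), $R$ is constant along them. As $s\downarrow0$, stability of viscosity solutions shows that the solution with initial value $f$ converges uniformly to $f\circ e^{tX}$. Hence $R(f\circ e^{tX})=R(f)$ for $t\ge0$, and $X$ is an infinitesimal symmetry.

Conversely, suppose that \eqref{eq:main} holds with an infinitesimal symmetry $X$. If $\mu\in\partial R(f)$, then $t\mapsto\mu(f\circ e^{tX})$ is maximal at $t=0$, so $\mu(Xf)=0$. Parts (a) and (c) of Lemma~\ref{lem:stein} give $\tK=\K$.
\end{proof}

For analytic models, the hypothesis can be read from the equilibrium itself.

\begin{corollary}[Precise or Rigid]
Suppose that $E$ and all the $L^\theta$ are real analytic. Then either all the models coincide and $\K$ is a singleton, or $\K$ is not a singleton and the conclusion of Theorem~\ref{thm:main} holds.
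\end{corollary}

\begin{proof}
Two distinct analytic operators differ on a dense set. It remains to show that $\K=\{\pi\}$ forces the models to coincide. In that case Lemma~\ref{lem:stein}(a) gives $\pi(\G f+\G(-f))=0$. The integrand equals $\max_\theta L^\theta f-\min_\theta L^\theta f$, and $\pi$ has full support.
\end{proof}

Call an elliptic family \emph{centred} if $\mathcal Cf=\frac12(\G f-\G(-f))$ is a linear differential operator with smooth coefficients. Every family of two models is centred. So is any elliptic family $L^0+\sum_i\theta_iA_i$ with $\theta$ ranging over a compact set symmetric about the origin. This covers the usual boxes and balls of drifts or volatilities about a nominal model. The operator $\mathcal C$ is elliptic, and the inverse of its diffusion matrix is a smooth Riemannian metric $\mathsf g$.

\begin{corollary}[The Equilibrium Determines Geometry and Relaxation]\label{cor:geometry}
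Let $\mathbf Q$ be centred and densely imprecise. Let $\Gamma$ be the group of smooth diffeomorphisms that map $\K$ onto itself, and let $d_{H,1}$ be the Hausdorff--Wasserstein distance induced by $\mathsf g$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The group $\Gamma$ is a compact Lie group of isometries of $\mathsf g$.
\item If $\widetilde{\mathbf Q}$ is centred and $\tK=\K$, then $\widetilde{\mathsf g}=\mathsf g/c$ for a constant $c>0$, and $\widetilde\N_t=(\gamma_t)_*\N_{ct}$ for some $\gamma_t\in\Gamma$. In particular, for every credal set $\mathcal P$ and every $t\ge0$,
\[
d_{H,1}\bigl(\widetilde\N_t(\mathcal P),\K\bigr)=d_{H,1}\bigl(\N_{ct}(\mathcal P),\K\bigr).
\]
If $\mathsf g$ has no nonzero Killing field, then $\widetilde\N_t=\N_{ct}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For centred families, \eqref{eq:main} gives $\widetilde{\mathcal C}=c\,\mathcal C+X$. Hence $X$ is smooth and $\widetilde{\mathsf g}=\mathsf g/c$.

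For $\Phi\in\Gamma$, apply this to the image of $\mathbf Q$ under $\Phi$, whose generator is $\G^\Phi f=(\G(f\circ\Phi))\circ\Phi^{-1}$. We find that $\Phi$ multiplies $\mathsf g$ by a constant, which equals one because the volume is finite. Thus $\Gamma$ is a closed subgroup of the isometry group, and (a) follows from the Myers--Steenrod theorem. Moreover, $\G^\Phi-\G$ belongs to the Lie algebra of $\Gamma$.

Averaging $\G^\Phi$ over Haar measure gives a $\Gamma$-invariant generator $\G_0=\G-Z$, with $Z$ in that Lie algebra. Let $\N^0_t$ be its credal evolution. Since $\G_0$ commutes with $\Gamma$,
\[
\N_t=(e^{tZ})_*\N_t^0,\qquad\widetilde\N_t=(e^{t(cZ+X)})_*\N^0_{ct}.
\]
Taking $\gamma_t=e^{t(cZ+X)}\circ e^{-ctZ}$ proves (b).
\end{proof}

The perturbation bound of \cite{CCCM} says that close dynamics have close equilibria. Rigidity supplies a converse.

\begin{corollary}[Converse Perturbation Stability]\label{cor:stability}
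Let $\mathbf Q$ be densely imprecise. Let $\mathbf Q_n$ be elliptic families with a common ellipticity bound and common bounds on the coefficients and on each of their derivatives. If their invariant credal sets converge to $\K$ in Hausdorff--Wasserstein distance, there are constants $c_n>0$ and infinitesimal symmetries $X_n$ of $\K$ such that
\[
\sup_{\|f\|_{C^2}\le1}\|\G_nf-c_n\G f-X_nf\|_\infty\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
All the operators involved lie in one compact set for the $C^\infty$ topology. Every subsequence of $(\mathbf Q_n)$ therefore has a further subsequence that converges in the Hausdorff sense to an elliptic family $\widetilde{\mathbf Q}$. Along it, $\G_n\to\tG$ in the displayed sense. Stability and the uniform contraction in (F2) give $R_n\to\widetilde R$ pointwise. Hence $\widetilde R=R$, and Theorem~\ref{thm:main} applies to every such limit.
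\end{proof}

We return to the example from the introduction.

\begin{example}[Stationary Laws Do Not Suffice]\label{ex:two}
Let $L=\dv(a\nabla\,\cdot\,)$, where the divergence refers to a fixed smooth volume, and let $\mathbf Q=\{L,2L\}$. A time homogeneous switching rule, possibly randomized, has generator $\theta(x)L$ with $1\le\theta\le2$. Its stationary law has density proportional to $1/\theta$. The set of all these laws is therefore the same for every $a$. By Theorem~\ref{thm:main}, two choices of $a$ give the same invariant credal set only if they differ by a constant factor. The information about $a$ is thus carried by laws that time dependent switching produces.
\end{example}

\begin{remark}[Sharpness]
The vector field in \eqref{eq:main} cannot be omitted: on a flat torus, a constant drift may be added to any family with constant coefficients. The second family must consist of diffusions, since the jump generator $f\mapsto R(f)-f$ also has invariant credal set $\K$. Finally, nonlinearity alone does not give rigidity. With $L$ as in Example~\ref{ex:two}, the convex generator $Lf+a(\nabla f,\nabla f)=e^{-f}Le^f$ has the limit functional $\log\int e^f$, for the normalized volume, whatever the matrix $a$.
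\end{remark}

\section{Conclusion}\label{sec:conclusion}

A densely imprecise elliptic diffusion forgets its initial credal set, but its equilibrium records its generator. The only information lost is the unit of time and a drift along symmetries of the equilibrium. For centred families these symmetries are isometries, and the equilibrium fixes the whole approach to it. The mechanism is that maximizing laws respond to arbitrarily fine oscillations of the observable, and this response reveals the local dynamics.

Several questions are left open. We do not know whether, for smooth models, imprecision on one small open set already determines the generator everywhere. For families that are not centred, we have shown only that the vector field $X$ is Lipschitz, and we have not classified the Lipschitz symmetries of $\K$. Corollary~\ref{cor:stability} gives no rate. It would also be useful to treat degenerate diffusions and noncompact state spaces.

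\begin{thebibliography}{99}

\bibitem{AB} O.~Alvarez and M.~Bardi. Ergodicity, stabilization, and singular perturbations for Bellman--Isaacs equations. \emph{Mem. Amer. Math. Soc.} 204 (2010), no.~960.

\bibitem{BKR} V.~I. Bogachev, N.~V. Krylov and M.~R\"ockner. On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions. \emph{Comm. Partial Differential Equations} 26 (2001), 2037--2080.

\bibitem{BCHMP} P.~Briand, F.~Coquet, Y.~Hu, J.~M\'emin and S.~Peng. A converse comparison theorem for BSDEs and related properties of $g$-expectation. \emph{Electron. Commun. Probab.} 5 (2000), 101--117.

\bibitem{CC} M.~Caprio and M.~Chen. Imprecise Markov semigroups and their ergodicity. arXiv:2405.00081.

\bibitem{CCCM} M.~Caprio, M.~Chen, S.~L. Chau and K.~Muandet. Fixed points and envelope dynamics on credal hyperspaces. arXiv:2510.04769.

\bibitem{CIL} M.~G. Crandall, H.~Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

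\bibitem{dCHQ} G.~de~Cooman, F.~Hermans and E.~Quaeghebeur. Imprecise Markov chains and their limit behavior. \emph{Probab. Engrg. Inform. Sci.} 23 (2009), 597--635.

\bibitem{FZ} C.~Feng and H.~Zhao. Ergodicity of sublinear Markovian semigroups. \emph{SIAM J. Math. Anal.} 53 (2021). arXiv:1705.03549.

\bibitem{HLWZ} M.~Hu, H.~Li, F.~Wang and G.~Zheng. Invariant and ergodic nonlinear expectations for $G$-diffusion processes. \emph{Electron. Commun. Probab.} 20 (2015). arXiv:1409.3430.

\bibitem{HPS} M.~Hu, S.~Peng and Y.~Song. Stein type characterization for $G$-normal distributions. \emph{Electron. Commun. Probab.} 22 (2017). arXiv:1603.04611.

\bibitem{HWZ} M.~Hu, F.~Wang and G.~Zheng. Quasi-continuous random variables and processes under the $G$-expectation framework. \emph{Stochastic Process. Appl.} 126 (2016), 2367--2387.

\bibitem{HHS} C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu. Accelerating diffusions. \emph{Ann. Appl. Probab.} 15 (2005), 1433--1444.

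\bibitem{GBM} \emph{Invariant sublinear expectations and ergodicity of intrinsic $G$-Brownian motion on compact Riemannian manifolds}. Preprint, arXiv:2612.36416.

\bibitem{K80} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{K87} N.~V. Krylov. \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}. Reidel, 1987.

\bibitem{KLU} Y.~Kurylev, M.~Lassas and G.~Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. \emph{Invent. Math.} 212 (2018), 781--857.

\bibitem{NR} M.~Nendel and M.~R\"ockner. Upper envelopes of families of Feller semigroups and viscosity solutions to a class of nonlinear Cauchy problems. \emph{SIAM J. Control Optim.} 59 (2021), 4400--4428.

\bibitem{SD} R.~Schwank and M.~Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

\bibitem{Song} Y.~Song. A note on $G$-normal distributions. \emph{Statist. Probab. Lett.} 106 (2015), 142--146.

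\bibitem{Wang} L.~Wang. On the regularity theory of fully nonlinear parabolic equations: II. \emph{Comm. Pure Appl. Math.} 45 (1992), 141--178.

\bibitem{ZZ} D.~Zhao and H.~Zhao. Weighted Harris--oscillation contraction and invariant expectations for nonlinear Markov semigroups. arXiv:2610.39492.

\end{thebibliography}

\end{document}
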